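# Smaller Residual Branches, Larger Gradients: Backward Signal Propagation in Unnormalized Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling the residual branches of a depth-$L$ Transformer by $\alpha=1/\sqrt L$ controls its forward pass without layer normalization. We ask whether shrinking the branches controls the backward pass in the same way, and show that it can do the opposite. With exact softmax attention and Gaussian weights, the log-norm of the input–output Jacobian is of order $L\alpha^2+\min\{s_L,1/\alpha\}$, where $s_L$ is the scale of the attention logits at the output. The bounds match up to constants, hold with high probability, and are uniform in the width. For $\alpha=L^{-\gamma}$ with $0<\gamma<1/2$, the Jacobian therefore has norm $\exp\Theta(L^{\max\{\gamma,1-2\gamma\}})$. For $1/3<\gamma<1/2$, smaller branches give larger gradients. The cause is rare near-ties between keys. Under the $1/\sqrt L$-scaling itself, an inverse temperature $\tau$ amplifies gradients by $e^{\Theta(\tau)}$. Finally, at fixed width and with linear feed-forward layers, every positive moment of the Jacobian norm diverges with depth under this scaling, while all moments of the activations stay bounded.

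## 1 Introduction

Stacked self-attention layers tend to align the tokens of a sequence (Dong et al., 2021). Noci et al. (2022) connected this rank collapse to vanishing query and key gradients. They proposed a recipe with three parts: remove layer normalization, multiply the residual branches by $\alpha\asymp1/\sqrt L$, and put an inverse temperature $\tau$ in the softmax. Their analysis takes attention to be uniform. It follows the forward pass through the whole network, but evaluates Jacobians one layer at a time.

In this paper, we ask what $\alpha$ and $\tau$ do to the *product* of these Jacobians. The forward pass suggests an answer. Log-norms of activations are of order $T=L\alpha^2$, as in residual networks (Marion et al., 2025). One would expect the same of gradients, and hence a steady improvement as $\alpha$ decreases towards $1/\sqrt L$.

Firstly, we show that this expectation is wrong, and determine the correct order (Theorem 3.1). Once $T$ exceeds a multiple of $\log(1/\alpha)$, the log-gradient is of order $T+1/\alpha$. The second term grows as the branches shrink. For example, $\alpha=\sqrt{2\log L/L}$ gives activations of polynomial size and gradients of size $\exp\Theta(\sqrt{L/\log L})$. This is far larger than what $\alpha=L^{-1/3}$ gives. The statement concerns typical networks and allows ReLU activations.

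Secondly, we examine the $1/\sqrt L$-scaling itself. Typical gradients are bounded there, but they are exponential in $\tau$ and doubly exponential in $T$. Expected gradient norms, the usual object of signal propagation theory, are unbounded in depth already for linear feed-forward layers (Theorem 3.2).

## 2 Background

**Transformers.** We use the single-head architecture of Noci et al. (2022), with equal residual strengths. For an input $X^0=X\in\mathbb R^{n\times d}$,

$$
M^\ell=\tfrac{\tau}{\sqrt{d_k}}X^\ell W^{Q}(X^\ell W^{K})^\top,\qquad A^\ell=\operatorname{softmax}(M^\ell),
$$
$$
Z^\ell=X^\ell+\alpha A^\ell X^\ell W^V,\qquad X^{\ell+1}=Z^\ell+\alpha\,\sigma(Z^\ell W^{F_1})W^{F_2}.
$$

The softmax acts on rows. The matrices $W^Q,W^K$ are $d\times d_k$ and the others are $d\times d$. The activation $\sigma$ is the identity or ReLU.

All weights are independent, also across layers, with law $N(0,1/d)$. The exception is $W^{F_1}$ in the ReLU case, whose entries have variance $2/d$. Using variance $1/d_k$ for queries and keys amounts to multiplying $\tau$ by $d/d_k$. Any fixed $\tau>0$ can be absorbed by rescaling the input.

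**Token Geometry.** We write $\langle v,w\rangle=v\cdot w/d$ and $|v|^2=\langle v,v\rangle$, so that standard embeddings have norm close to one. We set $|v\wedge w|^2=|v|^2|w|^2-\langle v,w\rangle^2$. The rows of $X$ are $x_i$, with $x_{jk}=x_j-x_k$ and $|X|^2=\sum_i|x_i|^2$. The same conventions apply to other matrices. The *logit scale* of $X$ is

$$
s=\tau Rr,\qquad R=\max_i|x_i|,\qquad r=\max_{j,k}|x_{jk}|.
$$

It is the largest standard deviation of a difference of two logits in the same row. We write $s_\ell$ for the logit scale of $X^\ell$.

**Backward Signal Propagation.** We measure the amplification of gradients by

$$
\mathcal G=\frac1{\sqrt{nd}}\left\|\frac{\partial X^L}{\partial X^0}\right\|_F .
$$

This is the root-mean-square factor by which an isotropic output gradient grows on its way to the input. For a perturbation $U$ of the input, we put $U^\ell=(\partial X^\ell/\partial X^0)U$. A dot denotes the corresponding directional derivative. Throughout, $T=L\alpha^2$.

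## 3 Theoretical Results

We only require that the input is not degenerate.

**Assumption 3.1** (Regular input). We have $n\ge2$, $d\ge20(n+1)$ and $d_k\ge2$. For some $\kappa\ge1$ and all distinct indices,
$$
|x_j|\le\kappa,\qquad |x_j\wedge x_k|\ge1/\kappa,\qquad |x_{jk}\wedge x_{jl}|\ge1/\kappa .
$$

Linearly independent tokens satisfy these inequalities for some $\kappa$. Gaussian embeddings satisfy them with high probability, with $\kappa$ independent of $d$.

We fix a failure probability $\delta\in(0,1)$. Unless stated otherwise, the positive constants $c,C,\epsilon$ depend only on $n,\kappa,\delta$.

### 3.1 Growing Logits and Near-Ties between Keys

Call $X$ *$\epsilon$-separated* if the quantities

$$
|x_j|,\qquad |x_{jk}|,\qquad |x_{jk}\wedge x_{jl}|\ \ (j,k,l\text{ distinct}),\qquad \frac{|x_j\wedge x_k|}{|x_j|}\,|x_{lm}|\ \ (l\ne m)
$$

are at least $\epsilon$ whenever $j\neq k$. This allows angles between tokens to tend to zero, so it is compatible with rank collapse.

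**Lemma 3.1** (Forward pass). *Let Assumption 3.1 hold and let $\alpha\le1/5$. With probability at least $1-\delta$, for all $\ell\geq 0$, the sequence $X^\ell$ is $\epsilon$-separated and, for all $j\ne k$,*
$$
c\,e^{\alpha^2\ell/4}\le|x_j^\ell|^2,\ |x_{jk}^\ell|^2,\ s_\ell/\tau\le C\,e^{(n+1)\alpha^2\ell}.
$$

So the logits grow and the softmax saturates. A saturated softmax usually has a negligible derivative. The next lemma describes the exceptions.

**Lemma 3.2** (Near-ties). *Let $X$ be $\epsilon$-separated, $\tau\ge1$, $d_k\geq2$ and $B=AX$. There is a pair $j\ne k$, depending only on $X$, with the following property. For any perturbation $U$, write $u_{jk}=\lambda x_{jk}+u^\perp$ with $u^\perp\perp x_{jk}$. Then*
$$
\mathbb P\Big(|\dot b_{jk}-\lambda b_{jk}|\ge c\,s\,|u^\perp|\Big)\ge \frac cs ,
$$
*where the probability is over $W^Q,W^K$ and $c$ depends only on $n,\epsilon$.*

The proof chooses a long, well-exposed edge of the convex hull of the tokens and makes its endpoints tie for the largest logit. The main difficulty is that other tokens may carry exponentially larger perturbations, which could cancel the effect despite their tiny attention weights. A finite-difference argument rules this out.

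### 3.2 Do Smaller Residual Branches Give Smaller Gradients?

**Theorem 3.1** (Size of the Jacobian). *Let Assumption 3.1 hold. Suppose that $\alpha\le c$, $1\le\tau\le1/\alpha$ and $T\ge1/\kappa$. With probability at least $1-\delta$,*
$$
c\left(T+\min\Big\{s_L,\frac1\alpha\Big\}\right)-C\ \le\ \log\mathcal G\ \le\ C\left(T+\min\Big\{s_L,\frac1\alpha\Big\}\right).
$$

The complete proof is in Appendix A. It makes the following count rigorous. The logit scale stays near a given value $s$ for about $\alpha^{-2}$ layers. A fraction $1/s$ of them contain a near-tie, and each near-tie multiplies a squared perturbation by about $1+\alpha^2s^2$. These layers contribute

$$
\frac{\log(1+\alpha^2s^2)}{\alpha^2s}
$$

to the log-gradient. This is about $s$ for $s\ll1/\alpha$, peaks at order $1/\alpha$, and then decays. A smaller $\alpha$ postpones the peak, but also raises it.

Below, $\Theta(a_L)$ denotes a quantity whose ratio to $a_L$ is bounded away from $0$ and $\infty$ in probability.

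**Corollary 3.1.** *Under Assumption 3.1, with $n,\kappa$ fixed and $L\to\infty$:*

| $\alpha$ | $\tau$ | $\log\lvert X^L\rvert$ | $\log\mathcal G$ |
|---|---|---|---|
| $L^{-\gamma}$, $0<\gamma\le1/3$ | $1$ | $\Theta(L^{1-2\gamma})$ | $\Theta(L^{1-2\gamma})$ |
| $L^{-\gamma}$, $1/3<\gamma<1/2$ | $1$ | $\Theta(L^{1-2\gamma})$ | $\Theta(L^{\gamma})$ |
| $\sqrt{2\log L/L}$ | $1$ | $\Theta(\log L)$ | $\Theta(\sqrt{L/\log L})$ |
| $1/\sqrt L$ | $1$ | $O(1)$ | $O(1)$ |
| $1/\sqrt L$ | $1\ll\tau\le\sqrt L$ | $O(1)$ | $\Theta(\tau)$ |

*If $d,d_k$ and $X$ are fixed and $X$ has linearly independent rows, the first three rows also hold with $\mathcal G$ replaced by $\|\partial X^L/\partial W\|_F$. Here $W$ is the query, key or value matrix of the first layer.*

We highlight three consequences.

**The effect comes from differentiating the attention matrix.** If $A^\ell$ is held constant during differentiation, then $\mathbb E\,\mathcal G^2\le e^{(n+1)T}$, and the term $1/\alpha$ disappears.

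**The constant in the $1/\sqrt L$-scaling matters.** Take $\tau=1$ and $\alpha^2=T/L$, with $T$ a large constant and $L$ sufficiently large. Then $\log|X^L|$ is of order $T$, and so is $\log\log\mathcal G$.

**Temperature acts exponentially.** In one layer with uniform attention, $\tau$ multiplies the query and key gradients by $\tau$. Through the whole network, it amplifies gradients by $e^{\Theta(\tau)}$. This may be one reason why Noci et al. (2022) needed to warm up $\tau$, although our results concern initialization only.

### 3.3 Expected Gradients under the $1/\sqrt L$-Scaling

At finite width, the logits are occasionally much larger than usual. Since $\mathcal G$ is exponential in their scale, its distribution has a very heavy tail.

**Theorem 3.2** (No bounded moments). *Let $\sigma$ be linear and $\tau=1$. Fix $T>0$ and $n,d,d_k,X$ satisfying Assumption 3.1, and let $\alpha^2=T/L$. There are $c,C>0$, depending on these data, such that for all large $t$,*
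$$
e^{-C(\log t)^2}\le\liminf_{L\to\infty}\mathbb P(\log\mathcal G>t)\le\limsup_{L\to\infty}\mathbb P(\log\mathcal G>t)\le e^{-c(\log t)^2}.
$$
*For every $p>0$, we have $\mathbb E\,\mathcal G^p\to\infty$, whereas $\sup_L\mathbb E|X^L|^p<\infty$.*

For the lower bound, we tilt the weights so that the first half of the network dilates its signal by a factor $K$. This costs $O(\log^2K)$ in relative entropy. The second half then runs at inverse temperature $K^2$ and amplifies gradients by $e^{cK^2}$.

## 4 Related Work

The $1/\sqrt L$-scaling is well understood for residual networks (Hayou et al., 2021; Marion et al., 2025). Marion et al. use martingales to prove finite-width bounds on activations and gradients, and identify $L\alpha^2$ as the governing parameter. They leave attention layers to future work. Theorem 3.1 shows that for attention this parameter no longer determines the order of the log-gradient.

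Self-attention is not globally Lipschitz (Kim et al., 2021), and Castin et al. (2024) estimate its local Lipschitz constant. Such single-layer estimates do not give lower bounds for a typical product of Jacobians. Gu et al. (2026) report training instabilities of unnormalized GPT-2 that are consistent with backward amplification rather than forward overflow.

Cowsik et al. (2024) and Giorlandino and Goldt (2025) compute averaged propagation quantities for normalized Transformers. Fedorov et al. (2026) and Koubbi et al. (2026) derive depth limits on the sphere with exact softmax. The closest pathwise result we know is that of Scardala et al. (2026), who compute Lyapunov exponents along synchronized trajectories of such a limit. They also use supermartingales built from negative powers of distances, as we do. In their setting, the logit scale stays bounded and $\alpha\to0$ is taken first, so the regime $s\approx1/\alpha$ does not arise.

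Rarely unsaturated nonlinearities are known to cause stretched-exponential growth of averaged gradients. This was derived for tanh residual networks by Yang and Schoenholz (2017). Alekseev (2026) derived it for Transformers with uniform attention and tanh-like replacements for normalization. Near-ties are a related mechanism. In those works, weakening the branches reduces the amplification, whereas here it can increase it.

## 5 Conclusions and Future Work

We determined the order of the log-gradient of an unnormalized random Transformer, without assuming uniform attention. It is not monotone in the residual strength. It is also exponential in quantities that affect a single layer only polynomially, so a well-behaved forward pass says little about the backward pass.

Our results cover a single head and a fixed sequence length. We have not optimized the constants or tested at which depths the asymptotics become visible. The sharp dependence on $n$, and the role of near-ties during training, remain open.

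# Appendix

## A Proof of Theorems

**Notation.** "With high probability" (w.h.p.) means that the failure probability can be made smaller than any prescribed number by adjusting the constants. The number of such events that we intersect depends only on $n$. We write $\mathbb E_\ell$ for expectation given the weights of blocks $0,\dots,\ell-1$.

We repeatedly use Ville's inequality: a nonnegative supermartingale satisfies $\mathbb P(\sup_tY_t>Y_0/\delta)\le\delta$.

### A.1 Preliminaries

Each of the $2L$ sub-layers acts on its input and perturbation as
$$
(X,U)\mapsto(X+\alpha BW,\ U+\alpha\dot BW).
$$
Here $W$ has independent $N(0,1/d)$ entries and is independent of $(X,U,B,\dot B)$. For feed-forward sub-layers, $B=\sigma(XW^{F_1})$. For attention, $B=AX$, and differentiating the softmax gives

$$
\dot b_i=\sum_lA_{il}u_l+\sum_{l<m}A_{il}A_{im}(\dot M_{il}-\dot M_{im})\,x_{lm}.\tag{1}
$$

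Put $q_i=x_iW^Q/\sqrt{d_k}$, $\dot q_i=u_iW^Q/\sqrt{d_k}$ and $\Phi(v,q)=vW^Kq^\top$. Then

$$
M_{il}=\tau\Phi(x_l,q_i),\qquad \dot M_{il}=\tau\Phi(u_l,q_i)+\tau\Phi(x_l,\dot q_i).\tag{2}
$$

The Gaussian field $\Phi$ is independent of $W^Q$ and has covariance $\langle v,v'\rangle\,(q\cdot q')$.

If $v$ is a linear combination of rows of $X$ and $U$, its *branch* $b$ is the same combination of rows of $B$ and $\dot B$. Thus $v$ is updated to $v'=v+\alpha bW$. Define
$$
\beta(v)=\alpha|b|/|v|.
$$
For linearly independent $v,w$, let $\beta(v,w)$ be the maximum of $\beta$ over their nonzero linear combinations. Set $\vartheta=1-5/d\ge11/12$.

**Lemma A.1** (One sub-layer). *Taking expectations over $W$ only,*
$$
\mathbb E|v'|^2=(1+\beta(v)^2)|v|^2,\qquad
\mathbb E|v'|^{-2}\le\frac{|v|^{-2}}{1+\vartheta\beta(v)^2},\qquad
\mathbb E|v'\wedge w'|^{-2}\le\frac{|v\wedge w|^{-2}}{1+\vartheta\beta(v,w)^2}.
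$$

*Proof.* We have $bW\sim N(0,|b|^2I_d)$, which gives the identity.

Let $g\sim N(0,I_m)$ with $m\ge5$. Then $\|y+g\|^2$ has the law of $\chi^2_{m+2N}$, where $N$ is Poisson with mean $\nu=\|y\|^2/2$. Since $\nu\,\mathbb Ef(N)=\mathbb E[Nf(N-1)]$,
$$
(m-4+2\nu)\,\mathbb E\|y+g\|^{-2}=\mathbb E\frac{m-4}{m-2+2N}+\mathbb E\frac{2N}{m-4+2N}\le1 .
$$
Rescaling and taking $m=d$ gives the second claim.

For the third, a change of basis of the pair $(v,w)$ multiplies both areas by the same factor. We may therefore assume that $v$ attains $\beta(v,w)$ and that the two branches are orthogonal. The two increments are then independent.

Let $\Pi$ be the projection onto $w^\perp$, so that $|v'\wedge w|=|w||\Pi v'|$. The bound with $m=d-1$, together with $|\Pi v|\le|v|$, shows that replacing $v$ by $v'$ gives the claimed factor. By the same argument, then replacing $w$ by $w'$ gives a factor of at most one. ∎

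In particular, nonzero lengths and areas stay nonzero almost surely. The ReLU network is thus almost surely differentiable at $X$.

Index sub-layers by $t$ and let $\Lambda_t(\cdot)=\sum_{t'<t}\log(1+\beta_{t'}(\cdot)^2)$. Since $1+\vartheta a\ge(1+a)^\vartheta$, Lemma A.1 and Ville's inequality show that w.h.p., for all $t$,

$$
c\,e^{\vartheta\Lambda_t(v)}\le\frac{|v_t|^2}{|v_0|^2}\le C\,e^{\Lambda_t(v)},\qquad
\frac{|v_t\wedge w_t|^2}{|v_0\wedge w_0|^2}\ge c\,e^{\vartheta\Lambda_t(v,w)}.\tag{3}
$$

**Lemma A.2** (Gaussian directions). *For a nonzero linear map $J$, a standard Gaussian vector $H$ and $a\in(0,1)$, the ratio $Q=\|JH\|^2/\|J\|_F^2$ satisfies $\mathbb P(Q\ge1/a)\le a$ and $\mathbb P(Q\le a)\le\sqrt{ea}$.*

*Proof.* The first bound is Markov's inequality. For the second, diagonalization gives $\mathbb Ee^{-tQ}\le(1+2t)^{-1/2}$. Apply Markov's inequality with $t=1/(2a)$. ∎

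### A.2 Forward Pass: Proof of Lemma 3.1

**Lower bounds on lengths.** Consider a feed-forward sub-layer and $v\in\{x_i,x_{jk},u_i\}$. Its branch satisfies
$$
\tfrac12|v|^2\le\mathbb E|b|^2\le|v|^2,\qquad \mathbb E|b|^4\le5|v|^4.
$$
For linear $\sigma$ this is immediate. For ReLU and $v\in\{x_i,u_i\}$, the symmetry $W^{F_1}\to-W^{F_1}$ gives $\mathbb E|b|^2=|v|^2$. For $v=x_{jk}$, split ReLU into its odd and even parts. Their contributions are orthogonal. The odd part contributes $|v|^2/2$ and the even part at most as much. The fourth-moment bound follows from $|b|\le|vW^{F_1}|$.

For $\alpha\le1/5$ we obtain
$$
\mathbb E(1+\vartheta\beta^2)^{-1}\le1-\vartheta\alpha^2/2+5\alpha^4\le1-\alpha^2/4.
$$
By Lemma A.1, a whole block therefore satisfies

$$
\mathbb E_\ell\big[\,|v^{\ell+1}|^{-2}\ \big|\ W^{Q,\ell},W^{K,\ell}\big]\le e^{-\alpha^2/4}|v^\ell|^{-2}.\tag{4}
$$

**Upper bounds on lengths.** In an attention sub-layer, each $b_i$ lies in the convex hull of the tokens. Hence $|b_i|\le R$ and $|b_{jk}|\le r$. With $D_\ell=\sum_{j<k}|x^\ell_{jk}|^2$, this gives

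$$
\mathbb E_\ell|X^{\ell+1}|^2\le e^{(n+1)\alpha^2}|X^\ell|^2,\qquad \mathbb E_\ell D_{\ell+1}\le e^{(n^2+1)\alpha^2}D_\ell.\tag{5}
$$

Ville's inequality, applied to (4) and the first bound in (5), proves the displayed estimates of the lemma.

**Separation.** By (3), w.h.p. the areas $|x_{jk}\wedge x_{jl}|$ stay bounded below. Since $\Lambda_t(x_j,x_k)\ge\Lambda_t(x_j)$, (3) also gives $|x_j^\ell\wedge x_k^\ell|^2\ge c|x_j^\ell|^{2\vartheta}$. Consequently,
$$
\frac{|x^\ell_j\wedge x^\ell_k|^2}{|x^\ell_j|^2}|x^\ell_{lm}|^2\ge c\,|x_j^\ell|^{-10/d}e^{\alpha^2\ell/4}\ge c\exp\Big(\alpha^2\ell\Big(\frac14-\frac{5(n+1)}d\Big)\Big)\ge c. \qquad∎
$$

### A.3 Near-Ties: Proof of Lemma 3.2

Here constants depend only on $n,\epsilon$. We may assume $u^\perp\ne0$.

**Choice of the pair.** The *external angle* $\omega_{jk}$ of an edge $[x_j,x_k]$ of the convex hull is the probability that a standard Gaussian linear form orthogonal to $x_{jk}$ is maximized on that edge.

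The first intrinsic volume of a polytope equals the sum, over its edges, of length times external angle. It is monotone under inclusion and equals the length for a segment (Schneider, 2014, Chapter 4). Hence $\sum_{\text{edges}}|x_{jk}|\omega_{jk}\ge r$, and some edge satisfies
$$
|x_{jk}|\ge r/n^2,\qquad \omega_{jk}\ge1/n^2.
$$
Label it so that $|x_j|\ge|x_k|$. Then $|x_{jk}|\le2|x_j|$ and $R\le|x_j|+r\le C|x_j|$.

**Conditioning on the queries.** Let $h=|x_j\wedge x_k|/|x_j|$. We have $\|q_i\|^2\sim|x_i|^2\chi^2_{d_k}/d_k$ and $\operatorname{dist}(q_k,\mathbb Rq_j)^2\sim h^2\chi^2_{d_k-1}/d_k$. So with probability at least $1/2$, uniformly in $d_k\ge2$,
$$
\|q_j\|,\|q_k\|\le CR,\qquad\|q_j\|\ge cR,\qquad\operatorname{dist}(q_k,\mathbb Rq_j)\ge ch .
$$
Fix such a $W^Q$.

By (2), rows $j,k$ of $M$ and $\dot M$ are linear functions of a standard Gaussian vector of dimension at most $4n$. Write this vector as $(\zeta,\eta)$, where the scalar $\zeta$ is proportional to
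$$
z=M_{jj}-M_{jk}=\tau\Phi(x_{jk},q_j).
$$
For a linear function $Y(\zeta,\eta)$, put $Y^\circ=Y(0,\eta)$. The following centered Gaussian variables have standard deviations bounded below.

- For $l\notin\{j,k\}$, that of $M^\circ_{jj}-M^\circ_{jl}$ equals $\tau\|q_j\||x_{jl}\wedge x_{jk}|/|x_{jk}|\ge c$.
- For $l\ne m$, that of $M^\circ_{kl}-M^\circ_{km}$ is at least $\tau|x_{lm}|\operatorname{dist}(q_k,\mathbb Rq_j)\ge c$. To see this, project the second argument of $\Phi$ onto $q_j^\perp$.
- That of $\dot z^\circ$ is at least $\tau\|q_j\||u^\perp|$. To see this, project the first argument of $\Phi$ onto $x_{jk}^\perp$.

The variables in the first item are all nonnegative with probability $\omega_{jk}$. For a small enough constant $c_1$, the following event for $\eta$ therefore has probability at least $\omega_{jk}/2$:

$$
\begin{gathered}
M^\circ_{jj}-M^\circ_{jl}\ge c_1\ \ (l\ne j,k),\qquad |M^\circ_{kl}-M^\circ_{km}|\ge c_1\ \ (l\ne m),\\
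|\dot z^\circ|\ge c_1\tau R|u^\perp|,\qquad\|\eta\|\le1/c_1 .
\end{gathered}\tag{6}
$$

Let $\Omega$ be the intersection of (6) with $\{|\zeta|\le1/s\}$. Since $s\ge\epsilon^2$, we have $\mathbb P(\Omega)\ge c/s$. On $\Omega$, the contribution of $\zeta$ to any logit difference in row $j$ or $k$ is at most $C$ in absolute value. In particular, $|z|\le C$.

**Excluding cancellation.** We use an elementary form of Turán's method for exponential sums (see Nazarov, 1993). Fix $(\zeta,\eta)\in\Omega$. For $\mu\ge1$, let $F(\mu)$ be the value of $\dot b_{jk}-\lambda b_{jk}$ at the point $(\zeta,\mu\eta)$.

Let $m$ maximize $M^\circ_{km}$. At $(\zeta,\mu\eta)$, define the unnormalized attention weights
$$
w_l=e^{M_{jl}-M_{jk}},\qquad w'_l=e^{M_{kl}-M_{km}}.
$$
The weights $w_j=e^z$, $w_k=1$ and $w'_m=1$ do not depend on $\mu$. Every other weight has the form $ae^{-\mu\Gamma}$ with $a\le C$ and $\Gamma\ge c_1$. Thus
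$$
D(\mu)=\Big(\sum_l w_l\Big)^2\Big(\sum_l w'_l\Big)^2\le C.
$$

By (1), $DF$ is a combination of monomials $w_aw_bw'_ew'_f$, with vector coefficients that are affine in $\mu$. Collecting the monomials that do not depend on $\mu$ gives
$$
D(\mu)F(\mu)=p_0+\mu p_1+\sum_{\nu=1}^N(a_\nu+\mu a'_\nu)e^{-\mu\Gamma_\nu},\qquad N\le n^4,\quad\Gamma_\nu\ge c_1.
$$
Only the second sum in (1) has coefficients that depend on $\mu$. In row $k$, each of its terms contains a decaying weight. In row $j$, only the term of the pair $\{j,k\}$ does not. Hence
$$
p_1=e^z\,\dot z^\circ\,x_{jk},\qquad |p_1|\ge c\,s\,|u^\perp|.
$$

Let $E$ be the shift $f(\mu)\mapsto f(\mu+1)$. The operator $(E-1)\prod_\nu(E-e^{-\Gamma_\nu})^2$ annihilates $p_0$ and all the decaying terms, however large their coefficients. It maps $DF$ to the constant $p_1\prod_\nu(1-e^{-\Gamma_\nu})^2$. The absolute values of its coefficients sum to at most $2\cdot4^N$. Evaluating at $\mu=1$, we find
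$$
\max_{\mu\in\{1,\dots,2n^4+2\}}|F(\mu)|\ge c\,s\,|u^\perp| .
$$

**Conclusion.** By the pigeonhole principle, one fixed $\mu$ achieves this bound on a subset of $\Omega$ of probability at least $c/s$. Since $\|\eta\|\le1/c_1$, the map $(\zeta,\eta)\mapsto(\zeta,\mu\eta)$ multiplies the Gaussian measure of this subset by at least $e^{-\mu^2/(2c_1^2)}\geq c$. The desired inequality holds on the image. ∎

### A.4 Backward Pass: The Lower Bound

**Proposition A.1.** *Under the hypotheses of Theorem 3.1, let $U$ satisfy $|x_{jk}\wedge u_{jk}|\ge1/\kappa$ for all $j\ne k$. Then w.h.p.*
$$
\log|U^L|\ge c\,(T+\min\{s_L,1/\alpha\})-C .
$$

*Proof.* Some row of $U$ has norm at least $c$. So (4) gives, w.h.p.,

$$
\log|U^L|\ge T/8-C.\tag{7}
$$

**A window of layers with comparable logit scale.** Let $w=\lfloor1/(\kappa\alpha^2)\rfloor\le L$. Define the stopping time
$$
\ell_0=\min\big\{L-w,\ \inf\{\ell:s_\ell\ge1/\alpha\}\big\},
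$$
and put $s_*=s_{\ell_0}$. Starting from $\ell_0$, apply Ville's inequality to (5), and to (4) for the token and the pair that attain $R$ and $r$ at that layer. W.h.p.,

$$
cs_*\le s_\ell\le Cs_*\qquad(\ell_0\le\ell\le\ell_0+w).\tag{8}
$$

Either $s_*\ge1/\alpha$ or $\ell_0+w=L$. In both cases, $s_*\ge c\min\{s_L,1/\alpha\}$.

Next, we bound the overshoot. By Lemma 3.1, w.h.p. $\ell_0\le C\alpha^{-2}\log(1/\alpha)$. A sub-layer multiplies each of $R,r$ by at most $1+\alpha\|W^V\|_{\rm op}$ or $1+\alpha\|W^{F_1}\|_{\rm op}\|W^{F_2}\|_{\rm op}$. These operator norms have all moments bounded uniformly in $d$, so the factor exceeds $2$ with probability at most $C\alpha^3$. For $\alpha\le c$, a union bound gives w.h.p.
$$
s_*\le\max\{s_0,16/\alpha\}\le C/\alpha.
$$

**Counting near-ties.** Condition on the first $\ell_0$ blocks, and suppose that $C_1\le s_*\le C/\alpha$ for a large constant $C_1$. Call a block $\ell\in[\ell_0,\ell_0+w)$ a *success* in any of three cases: $X^\ell$ is not $\epsilon$-separated, $s_\ell$ violates (8), or the event of Lemma 3.2 occurs.

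Given the past, each block succeeds with probability at least $c/s_*$. The number of successes therefore stochastically dominates a binomial variable with mean $cw/s_*$. This mean is at least $c/(\alpha^2s_*)\ge c's_*$, which is large when $C_1$ is large. So w.h.p. there are at least $c/(\alpha^2s_*)$ successes.

On the events of Lemma 3.1 and (8), all successes are of the third kind. Each has $\beta(x_{jk},u_{jk})\ge c\alpha s_*$ for some pair. It therefore adds at least $\log(1+c\alpha^2s_*^2)\ge c'\alpha^2s_*^2$ to $\Lambda(x_{jk},u_{jk})$.

It follows that some pair has $\Lambda_{2L}(x_{jk},u_{jk})\ge cs_*$. Applying (3) to all pairs, we get $|x^L_{jk}||u^L_{jk}|\ge ce^{cs_*}$ for this pair. By Lemma 3.1,

$$
\log|U^L|\ge cs_*-CT-C.\tag{9}
$$

If $s_*<C_1$, then (9) follows from (7). A convex combination of (7) and (9), with a small enough weight on (9), proves the proposition. ∎

### A.5 Backward Pass: The Upper Bound

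Near-ties are more frequent for queries of small norm. We first show that such a token receives a large update.

**Lemma A.3.** *If $X$ is $\epsilon$-separated and $\tau\ge1$, each row of $B=AX$ satisfies $\mathbb P(|b_i|\ge cR)\ge c$.*

*Proof.* Condition on $W^Q$ such that $\|q_i\|\ge|x_i|/2$, which has probability at least $c$. Then $M_{il}=a\langle g,x_l\rangle$, where $a\ge\epsilon/2$ and $g$ is standard Gaussian, with respect to $\langle\cdot,\cdot\rangle$, in the span of the tokens.

The entropy of a row of $A$ is at most $\log n$, so $\sum_lA_{il}M_{il}\ge\max_lM_{il}-\log n$. Since $R\ge\epsilon$,
$$
|g||b_i|\ge\max_l\langle g,x_l\rangle-2\epsilon^{-2}R\log n.
$$
With probability at least $c$, we have $|g|\le C$ and $\langle g,x_l\rangle\ge(1+2\epsilon^{-2}\log n)R$ for a longest token $x_l$. ∎

**Proposition A.2.** *Under the hypotheses of Theorem 3.1, for any $U\ne0$, w.h.p.*
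$$
\log(|U^L|/|U|)\le C\,(T+\min\{s_L,1/\alpha\}).
$$

*Proof.* Dividing $|U_t|^2$ by $\prod_{t'<t}(1+\alpha^2|\dot B_{t'}|^2/|U_{t'}|^2)$ gives a martingale. It therefore suffices to bound the sum of the logarithms of these factors. The feed-forward terms have total expectation at most $T$.

For attention, fix $i$ and $l<m$, and let $z=M_{il}-M_{im}$. Define, at layer $\ell$,
$$
\xi_\ell=\log\Big(1+\alpha^2e^{-2|z|}\dot z^2|x_{lm}|^2/|U^\ell|^2\Big).
$$
By (1) and $A_{il}A_{im}\le e^{-|z|}$, the attention term is at most $C\alpha^2+C\sum_{i,\,l<m}\xi_\ell$. We thus only need to bound $\sum_{\ell<L}\xi_\ell$ for one triple. At each layer, put
$$
y=\tau|x_i||x_{lm}|\le s,\qquad P=|X|/|x_i|\ge1,\qquad\Delta=\min\{\alpha^2P^2,1\},\qquad\theta=(\alpha y)^{-1/2}.
$$

**One layer.** Let $\chi=\|q_i\|/|x_i|$ and $\chi'=\|\dot q_i\|/|U^\ell|$. Given $W^Q$, we have $z=y\chi\zeta$ with $\zeta$ standard normal. The variable $\dot z|x_{lm}|/|U^\ell|$ is centered and jointly Gaussian with $\zeta$. By (2), its standard deviation is at most $2Py(\chi+\chi')$.

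For $p\in\{\frac12,1,2\}$, use $\log(1+a^2)\le C|a|^p$ and condition on $\zeta$. This gives
$$
\mathbb E_\ell[\xi_\ell\mid W^Q]\le C\big(\alpha Py(\chi+\chi')\big)^p\int e^{-py\chi|\zeta|}(1+|\zeta|^p)e^{-\zeta^2/2}\,d\zeta\le C\,\frac{(\alpha Py)^p}{y}\,\frac{(\chi+\chi')^p}{\chi}.
$$
The last factor has bounded expectation by Hölder's inequality, since $\mathbb E\chi^{-3/2}\le C$ for $d_k\ge2$. Taking $p=1$ in the first case below, and $p\in\{2,\frac12\}$ in the second, we obtain

$$
\mathbb E_\ell\,\xi_\ell\le
\begin{cases}CP\Delta&\text{if }\alpha P>1,\\ C\Delta\min\{y,\theta/\alpha\}&\text{if }\alpha P\le1.\end{cases}\tag{10}
$$

**Short tokens do not stay short.** Let $\nu$ be the first layer that is not $\epsilon$-separated. By Lemma 3.1, w.h.p. $\nu=\infty$. For $\ell<\nu$, Lemmas A.1 and A.3 give
$$
\mathbb E_\ell|x_i^{\ell+1}|^{-2}\le(1-c\Delta_\ell)|x_i^\ell|^{-2}.
$$
Combining this with (4) and (5), by the Cauchy–Schwarz and Jensen inequalities,

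$$
\mathbb E_\ell\,\theta_{\ell+1}\le(1-c\Delta_\ell)\theta_\ell,\qquad
\mathbb E_\ell P_{\ell+1}\le P_\ell+C\alpha^2P_\ell-cP_\ell\Delta_\ell.\tag{11}
$$

For small $\alpha$, either $C\alpha^2\le c\Delta_\ell/2$ or $P_\ell^2\le2C/c$. Hence, with new constants, $m_\ell=\mathbb E[P_\ell1_{\ell<\nu}]$ satisfies
$$
m_{\ell+1}\le m_\ell-c\,\mathbb E[P_\ell\Delta_\ell1_{\ell<\nu}]+C\alpha^2.
$$
Since $\Delta_\ell\ge\alpha^2$, it follows that $m_\ell\le C$. Summing over any interval $I$ of layers then gives

$$
\sum_{\ell\in I}\mathbb E[P_\ell\Delta_\ell1_{\ell<\nu}]\le C(1+\alpha^2|I|).\tag{12}
$$

By (10) and (12), the layers $\ell<\min\{\nu,L\}$ with $\alpha P_\ell>1$ contribute at most $C(1+T)\le C'T$ in expectation. Let $\Sigma$ be the sum of $\xi_\ell$ over the remaining layers $\ell<\min\{\nu,L\}$. We bound it in two ways.

**The bound by $s_L$.** Given the past, $\xi_\ell$ depends only on $W^{Q,\ell},W^{K,\ell}$. Conditionally on these as well, (4) and Cauchy–Schwarz bound the expectation of $1/y_L$ by $e^{-\alpha^2(L-\ell)/4}/y_\ell$. Hence, by (10),
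$$
\mathbb E[\Sigma/y_L]\le C\sum_{\ell<L}e^{-\alpha^2(L-\ell)/4}\,\mathbb E[\Delta_\ell1_{\ell<\nu}]\le C.
$$
The last step applies (12) to consecutive intervals of length $\lceil\alpha^{-2}\rceil$. So w.h.p. $\Sigma\le Cy_L\le Cs_L$.

**The bound by $1/\alpha$.** The function $f(\theta)=\theta/(1+\theta)$ is concave and increasing, with values in $[0,1]$. For $\ell<\nu$, (11) gives
$$
\mathbb E_\ell f(\theta_{\ell+1})\le f(\theta_\ell)-c\,\Delta_\ell\frac{\theta_\ell}{(1+\theta_\ell)^2}.
$$
Summing, $\mathbb E\sum_{\ell<\nu}\Delta_\ell\theta_\ell/(1+\theta_\ell)^2\le C$. Moreover,
$$
\min\{y,\theta/\alpha\}=\frac1\alpha\min\{\theta^{-2},\theta\}\le\frac4\alpha\,\frac{\theta}{(1+\theta)^2}.
$$
Thus (10) gives $\mathbb E\Sigma\le C/\alpha$, and w.h.p. $\Sigma\le C/\alpha$. ∎

### A.6 Proofs of Theorem 3.1 and Corollary 3.1

Let $U$ have independent standard Gaussian entries, independent of the weights. Then $|x_{jk}\wedge u_{jk}|^2\sim2|x_{jk}|^2\chi^2_{d-1}/d$. So w.h.p. $|U|\le C$ and $U$ satisfies the hypothesis of Proposition A.1, after enlarging $\kappa$.

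By Lemma A.2, w.h.p. $c\,\mathcal G\le|U^L|\le C\,\mathcal G$. Propositions A.1 and A.2 now give Theorem 3.1.

The table follows by inserting the bounds of Lemma 3.1. In its first three rows $s_L\ge c/\alpha$, and in its last two $c\tau\le s_L\le C\tau$.

For the parameter gradients, perturb the chosen first-layer matrix in an independent standard Gaussian direction $H$. Let $\dot S$ be the resulting derivative of $S=A^0XW^V$, and let $U^1$ be that of $X^1$. As $\alpha\to0$, we have $(X^1,U^1/\alpha)\to(X,\dot S)$ almost surely. We claim that $x_{jk}$ and $\dot S_j-\dot S_k$ are almost surely linearly independent.

Almost surely, $x_{jk}W^QW^{K\top}x_{jk}^\top\ne0$, so rows $j$ and $k$ of $A^0$ differ. As the tokens are linearly independent, $b_{jk}\ne0$.

- For the values, $\dot S_j-\dot S_k=b_{jk}H$.
- For the queries or keys, $\dot S_j-\dot S_k=\dot b_{jk}W^V$. Here $\dot b_{jk}$ is real-analytic in $(W^Q,W^K,H)$. It is not identically zero, since $b_{jk}$ vanishes when the perturbed matrix is zero and is nonzero almost everywhere. So $\dot b_{jk}\ne0$ almost surely.

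In both cases, $\dot S_j-\dot S_k$ is conditionally a nondegenerate isotropic Gaussian vector, which proves the claim.

We may therefore apply both propositions to the remaining $L-1$ blocks, with input $(X^1,U^1/\alpha)$. Lemma A.2, applied to $H$, converts the result into bounds on the Frobenius norm. The additive term $\log\alpha$ is negligible in all three regimes. ∎

### A.7 Proof of Theorem 3.2

Constants may now depend on all the fixed data, but not on $L$, $t$, $K$ or $p$ unless indicated.

**Lower bound.** Fix $K\ge e$ and let $L$ be large. Put $N=\lfloor L/4\rfloor$ and $a=K^{1/N}$. Choose $m$ such that $\|(W^{F_1})^{-1}\|_F\le m$ with probability at least $3/4$.

Define a new law $\mathbb Q$ on the weights as follows. Among the blocks $\ell<\lfloor L/2\rfloor$ in which this bound holds, take the first $N$, or all of them if there are fewer. In these blocks, replace $W^{F_2}$ by
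$$
aW^{F_2}+\frac{a-1}{\alpha}(W^{F_1})^{-1}.
$$
This multiplies the map $I+\alpha W^{F_1}W^{F_2}$ by exactly $a$. By the chain rule for relative entropy,
$$
\operatorname{KL}(\mathbb Q\|\mathbb P)\le N\left(\frac{d^2}2(a^2-1-2\log a)+\frac{d\,m^2(a-1)^2}{2\alpha^2}\right)\le C\log^2K .
$$

Let $K_\ell$ be the dilation accumulated before block $\ell$, and take $U$ Gaussian as above. Under $\mathbb Q$, the pair $(X^\ell,U^\ell)/K_\ell$ evolves as in the original network, with inverse temperature $K_\ell^2$ in block $\ell$. By the law of large numbers, $K_{\lfloor L/2\rfloor}=K$ with probability tending to one.

Estimates (3) and (5) hold for any temperatures determined by the earlier blocks. So at layer $\lfloor L/2\rfloor$, the rescaled pair w.h.p. satisfies the hypotheses of Proposition A.1, with $\kappa$ independent of $K$.

For large $L$ we have $K^2\le1/\alpha$. Apply Proposition A.1 and Lemma 3.1 to the remaining blocks with $\tau=K^2$, and then Lemma A.2. We obtain $\mathbb Q(\mathcal E)\ge1/2$ for the event $\mathcal E=\{\log\mathcal G\ge cK^2-C\}$.

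The data-processing inequality gives
$$
\mathbb Q(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}\le\operatorname{KL}(\mathbb Q\|\mathbb P)+\log2.
$$
Hence $\mathbb P(\mathcal E)\ge e^{-C\log^2K}$. Taking $K$ to be a large multiple of $\sqrt t$ proves the lower bound.

It follows that $\liminf_L\mathbb E\,\mathcal G^p\ge e^{pt-C\log^2t}$ for all large $t$. Therefore $\mathbb E\,\mathcal G^p\to\infty$.

**Upper bound.** Let $Y=\max_{\ell\le L}|X^\ell|^2$. By (1) and (2),
$$
\mathbb E_\ell|U^{\ell+1}|^2\le\big(1+C\alpha^2(1+|X^\ell|^4)\big)|U^\ell|^2.
$$
Forming the corresponding supermartingale and averaging over Gaussian $U$ gives $\mathbb E[\mathcal G^2e^{-C(1+Y^2)}]\le1$. Thus

$$
\mathbb P(\log\mathcal G>t)\le e^{-t}+\mathbb P\big(C(1+Y^2)>t\big).\tag{13}
$$

Each sub-layer multiplies $|X|^2$ by $1+\alpha h_1+\alpha^2h_2$. Here $h_1$ is conditionally centered, and each conditional moment of $h_1,h_2$ is bounded uniformly in the state. For an integer $p\ge1$, the $p$-th conditional moment of this factor is therefore at most $1+Cp^2\alpha^2+C_p\alpha^3$.

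This proves that all moments of $|X^L|$ are bounded in $L$. Ville's inequality also gives
$$
\limsup_{L\to\infty}\mathbb P(Y>y)\le e^{Cp^2}y^{-p}.
$$
For large $y$, choosing $p=\lfloor\log y/(2C)\rfloor$ bounds the right-hand side by $e^{-c\log^2y}$. Substituting into (13) completes the proof. ∎
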